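# Robust Matrix Completion Without Joint Incoherence: Sample Complexity at High Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times n$ matrix $M=U\Sigma V^*$ of rank $r$ and coherence $\mu_0$ from $m$ random entries, each replaced by an arbitrary value with probability $\rho$. We assume no bound on the entries of $UV^*$. Writing $\nu=\mu_0r$, the usual convex program can then require order $\rho\nu^2n$ samples. We show that this barrier can be broken when $\nu$ is polynomially larger than $\sqrt n$. For $\nu\ge\sqrt n$ and every fixed integer $\ell\ge2$, a polynomial-time algorithm recovers $M$ to any accuracy from
$$n^{1+1/\ell}\nu^{1-1/\ell}\bigl(1+\rho\,\nu^{1-1/\ell}\bigr)\operatorname{polylog}n$$
entries, provided this number is at most $n^2$. At each corruption rate $\rho=\nu^{-1+1/\ell}$ we prove a matching lower bound in the low-degree model: for $\nu=n^{1-\gamma}$ with $0<\gamma<1/2$, polynomials of degree $n^{\Omega(1)}$ fail with polynomially fewer samples. For the same $\nu$, we show that such polynomials fail even on a fully observed matrix at some polynomially small corruption rate, a regime in which planted clique is easy. At other corruption rates our bounds need not match.

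## 1 Introduction

In robust matrix completion we observe a random set $\Omega$ of about $m$ entries of a rank-$r$ matrix $M\in\mathbb R^{n\times n}$. An unknown random fraction $\rho$ of the observed values $Y_{ij}$ has been overwritten. The standard method for recovering $M$ solves
$$\text{minimize}\quad \|X\|_*+\lambda\sum_{(i,j)\in\Omega}|X_{ij}-Y_{ij}|.\tag{1.1}$$
Its analysis uses two assumptions on the compact singular value decomposition $M=U\Sigma V^*$.

**Definition 1.1 (Coherence).** Let $P_U$ project onto an $r$-dimensional subspace $U\subseteq\mathbb R^n$. The numbers $\|P_Ue_i\|_2^2$ are its leverage scores, and its coherence $\mu(U)$ is $n/r$ times the largest of them.

**Assumption 1.2 (A0).** $\max\{\mu(U),\mu(V)\}\le\mu_0$.

**Assumption 1.3 (A1, joint incoherence).** $\|UV^*\|_\infty\le\mu_1\sqrt r/n$.

A0 implies A1 with $\mu_1=\mu_0\sqrt r$, and no better value is possible for positive semidefinite matrices. Without corruptions, A1 is unnecessary. Hariri [1] dispensed with it using $O(\mu_0nr^{3/2}\log^2n)$ samples, by tracking the largest row and column norms in the dual certificate construction. Chen [2] had used the same norm to obtain $O(\mu_0nr\log^2n)$, and the optimal order $\mu_0nr\log n$ is now known [3, 4].

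With corruptions, A1 has remained. Put $\nu=\mu_0r$. The guarantees for (1.1) in [5, 6, 7] use A1, and under A0 alone the program can need order $\rho\nu^2n$ samples (Observation 4.1). The nonconvex method of [8] avoids A1, but needs $\rho=O(1/\nu)$ and order $\nu^2n$ samples, so it gives nothing when $\nu>\sqrt n$. For a constant corruption rate, Chen [2] showed that the planted clique conjecture rules out efficient algorithms in this range. This leaves the question of how many samples an efficient algorithm needs when the rank is high, the corruption rate is small, and only A0 holds. We prove three results.

1. **An algorithm (Theorem 3.5).** Let $\nu\ge\sqrt n$ and fix an integer $\ell\ge2$. Recovery to any accuracy takes polynomial time if
$$n^2\ge m\ge n^{1+1/\ell}\nu^{1-1/\ell}\bigl(1+\rho\,\nu^{1-1/\ell}\bigr)\log^{60\ell}n.\tag{1.2}$$
The corrupted values may be chosen adversarially, and the sample size does not depend on the condition number. When $\rho\ge\nu^{-1+1/\ell}$, this improves on $\rho\nu^2n$ by a factor $(\nu^2/n)^{1/\ell}$, up to logarithms.

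2. **A matching lower bound (Corollary 3.8).** Let $\nu=n^{1-\gamma}$ with $0<\gamma<1/2$. At each rate $\rho=\nu^{-1/2},\nu^{-2/3},\nu^{-3/4},\dots$, the exponent in (1.2) is optimal in the low-degree model. For example, take $\nu=n^{0.6}$ and $\rho=n^{-0.3}$. Uncorrupted completion needs about $n^{1.6}$ samples and (1.1) can need $n^{1.9}$. Our upper and lower bounds meet at $n^{1.8}$.

3. **Hardness beyond planted clique (Theorem 3.9).** For every $0<\gamma<1/2$ there is an $\epsilon>0$ such that, with $\nu=n^{1-\gamma}$ and $\rho=n^{-\epsilon}$, polynomials of degree $n^\epsilon$ fail even when every entry is observed. A planted clique is found in polynomial time at this corruption rate, so a different obstruction is needed.

The lower bounds are unconditional statements about polynomials. For general algorithms they are evidence of hardness, not a proof.

Our algorithm measures the error in the dual of the row and column norm of [1, 2], and halves it in each round. To do so it searches for a fractional mask that hides the large corruptions. The mask must pass efficient tests that the true corruption pattern passes. These tests limit the number of closed walks of length $2\ell$ in the mask. A pattern with few such walks cannot hide much of a matrix with small nuclear norm, so the error itself stays visible.

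The closest earlier results concern stochastic block models with more than $\sqrt n$ communities. Chin, Mossel, Sohn and Wein [9] and Carpentier, Giraud and Verzelen [10] beat the spectral threshold there by counting paths and other motifs. Their setting corresponds to a block-diagonal $M$ with random errors. Theorem 3.5 covers every matrix satisfying A0, with adversarial error values.

We also borrow several ideas. Searching neighborhoods for dense subgraphs comes from [11], and fractional masks come from robust statistics [12]. Our use of closed walks is a matrix form of Rudin's criterion for $\Lambda(2\ell)$ sets [13, 14]. The sketches in Appendix A are a form of Maurey's empirical method. The conditional low-degree calculation follows [15], and the matrix in Theorem 3.9 adapts a construction of Alon and Szegedy [16].

## 2 Setup and Framework

**Problem 2.1 (Robust Matrix Completion).** Fix $M$ and $\nu\le n$ such that the leverage scores of $U$ and $V$ are at most $\nu/n$. We allow $M=0$. Each position lies in $\Omega$ independently with probability $p=m/n^2$. Each position of $\Omega$ lies in the unknown set $G$ independently with probability $\rho$. An adversary who knows $M,\Omega,G$ chooses $Y$, subject to $Y=M$ on $\Omega\setminus G$. Given $\Omega$, the observed values, $p$, $\nu$, a bound $\Gamma\ge\|M\|_F$ and an accuracy $\xi$, find $X$ with $\|X-M\|_F\le\xi$.

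We write
$$\Lambda=\log n,\qquad \zeta=\Lambda^{-6},\qquad k=n/\nu,\qquad s=pk,\qquad q=p\rho,\qquad D=qn.$$
Thus all leverage scores are at most $1/k$, the oversampling ratio $m/(n\nu)$ is $s$, and a row has $D$ corruptions on average. "With high probability" means with probability at least $1-n^{-\beta}$, for any fixed $\beta$ and large $n$. Constants $c,C>0$ may depend on $\ell$ and $\beta$. We count a singular value decomposition as a polynomial-time operation.

We identify a set $H$ of positions with a bipartite graph on the rows and columns. Its *degree* is its maximum degree. The matrix $X_H$ equals $X$ on $H$ and zero elsewhere. We write $\|X\|$ for the spectral norm and $\|X\|_1$ for the entrywise $\ell_1$ norm.

As in [1], $\|X\|_r$ and $\|X\|_c$ are the largest Euclidean row and column norms, and $\|X\|_b$ is their maximum. The dual norms $\|X\|_{r^*}$ and $\|X\|_{c^*}$ are the sums of the row norms and of the column norms. The dual of $\|\cdot\|_b$ is
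$$\|X\|_{b^*}=\min_{X=A+B}\ \|A\|_{r^*}+\|B\|_{c^*}.$$
It is monotone in the absolute values of the entries and dominates $\|X\|_F$. Finally, set
$$E^\perp=P_{U^\perp}EP_{V^\perp},\qquad \|E\|_M=\|E\|_{b^*}+\sqrt k\,\|E^\perp\|_*.$$

Outside Sections 3.4 and 4 we assume (1.2) and $\nu\ge\sqrt n$, so that $k^2\le n$. With $K=60\ell$, condition (1.2) implies
$$s^\ell\ge k\Lambda^K,\qquad D\le s^2(n/k^2)^{1/\ell}\Lambda^{-K}.$$
We make two normalizations. First, keeping $K$ fixed, replace $\ell$ by the least integer $\ell\ge2$ satisfying the first inequality. This preserves the second. Next, increase $\rho$ until the second is an equality. This is harmless, since the adversary may leave the additional positions unchanged. Writing $\kappa=s^\ell/k$, we then have
$$\kappa\ge\Lambda^K,\quad s\ge\Lambda^{60},\quad \rho\le\Lambda^{-K},\quad D\ge n^{1/\ell}\Lambda^{-K},\quad \frac{D^\ell}{n}\le\kappa^2\Lambda^{-2K},\quad D^{\ell-1}\le n.\tag{2.1}$$
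The bound on $\rho$ follows from $\rho=p(k^2/n)^{1-1/\ell}\Lambda^{-K}$. The last inequality is immediate for $\ell=2$. For $\ell\ge3$ it follows from $s^{\ell-1}<k\Lambda^K$.

### 2.1 Useful Theorems

**Theorem 2.2 (Matrix Bernstein [17]).** Let $X_a$ be independent centered matrices with both dimensions at most $n$. Suppose $\|X_a\|\le B$, and that $\|\sum\mathbb EX_aX_a^*\|$ and $\|\sum\mathbb EX_a^*X_a\|$ are at most $\sigma^2$. Then
$$\mathbb P\Bigl[\bigl\|\textstyle\sum X_a\bigr\|\ge x\Bigr]\le2n\exp\Bigl(-\frac{x^2}{2\sigma^2+2Bx/3}\Bigr).$$

**Theorem 2.3 (Contraction and Talagrand's inequality [18, 19]).** Let $\delta_e$ be independent Bernoulli$(\theta)$ variables, and $\epsilon_e$ independent random signs. Let $\mathcal E$ be a bounded set of vectors and $\phi$ a 1-Lipschitz function with $\phi(0)=0$. Put $\Xi=\sup_{E\in\mathcal E}|\sum_e(\delta_e-\theta)\phi(E_e)|$. Then
$$\mathbb E\,\Xi\le4\,\mathbb E\sup_{E\in\mathcal E}\Bigl|\sum_e\epsilon_e\delta_eE_e\Bigr|.$$
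If $|\phi(E_e)|\le B$ and $\theta\sum_e\phi(E_e)^2\le\sigma^2$ on $\mathcal E$, then $\Xi\le C(\mathbb E\,\Xi+\sigma\sqrt x+Bx)$ with probability at least $1-e^{-x}$.

**Theorem 2.4 (Frankl and Rödl [20]).** There is an absolute $c>0$ with the following property. If $4\mid w$ and two families $\mathcal X,\mathcal Y$ of subsets of $[w]$ satisfy $|x\cap y|\ne w/4$ for all $x\in\mathcal X$ and $y\in\mathcal Y$, then $|\mathcal X||\mathcal Y|\le(4-c)^w$.

We next record some elementary properties of our norms.

**Claim 2.5.**

(a) If $A$ and $B$ have disjoint supports, then $\|A\|_{b^*}^2+\|B\|_{b^*}^2\le\|A+B\|_{b^*}^2$.

(b) If $H$ has degree at most $d$, then $\|X_H\|_1\le\sqrt d\,\|X\|_{b^*}$. Conversely, the support of any $X\ne0$ contains a graph $H$ of some degree $d\ge1$ with $\|X_H\|_1\ge c\sqrt d\,\|X\|_{b^*}/\Lambda$.

(c) If $1/n\le\|X\|_{b^*}\le1$, there are a power of two $\tau\in[n^{-5},1]$ and a graph $H$ of degree $d\ge1$ such that $|X_{ij}|\ge\tau$ on $H$ and $|H|\tau\ge c\sqrt d\,\|X\|_{b^*}/\Lambda^2$.

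*Proof.* For (a), take norming matrices $W_A,W_B$ supported where $A,B$ are. Then $\|xW_A+yW_B\|_b\le1$ whenever $x^2+y^2=1$. Optimize over $x,y$.

The first part of (b) holds because a signing of $H$ has $b$-norm at most $\sqrt d$. For the converse, take a norming matrix $W$ for $X$ and group its entries by magnitude. Those in $(2^{-j-1},2^{-j}]$ form a graph of degree at most $4^{j+1}$. Those below $n^{-1/2}$ form a graph of degree at most $n$. One of these $O(\Lambda)$ groups carries a $c/\Lambda$ share of $\langle W,X\rangle$.

For (c), start from (b), discard entries of $X$ below $n^{-4}$, and keep the best dyadic range of $|X_{ij}|$. ∎

**Claim 2.6.** Every $E$ can be written as $R+S+N$, where $R=RP_V$, $S=P_US$, and
$$\|R\|_{r^*}+\|S\|_{c^*}\le\|E\|_{b^*},\qquad\|N\|_{b^*}\le\|E\|_{b^*},\qquad\|N\|_*\le\|E\|_M/\sqrt k.$$
Consequently, for every $W$,
$$|\langle W,E\rangle|\le\|E\|_M\bigl(\|WP_V\|_r+\|P_UW\|_c+\|W\|/\sqrt k\bigr).\tag{2.2}$$

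*Proof.* Let $E=A+B$ attain $\|E\|_{b^*}$. Take $R=AP_V$, $S=P_UB$ and $N=AP_{V^\perp}+P_{U^\perp}B$. The first two bounds are immediate. For the third, note that
$$N=E^\perp+P_UAP_{V^\perp}+P_{U^\perp}BP_V.$$
Expanding $A$ into rows gives
$$\|P_UA\|_*\le\sum_i\|P_Ue_i\|_2\|e_i^*A\|_2\le\|A\|_{r^*}/\sqrt k,\tag{2.3}$$
and similarly $\|BP_V\|_*\le\|B\|_{c^*}/\sqrt k$. ∎

The following lemma is proved in Appendix A. Its bounds hold for all $E$ at once, which lets us reuse the same observations in every round.

**Lemma 2.7.** With high probability, all of the following hold.

(a) $\Omega$ has degree at most $2pn$ and $G$ has degree at most $2D$. If $A=AP_V$, each row of $A_\Omega$ has norm at most $2\sqrt p$ times that of the same row of $A$. The same holds for columns if $A=P_UA$.

(b) Every $E$ satisfies $\|E_G\|_1\le\frac14\|E_\Omega\|_1+C\Lambda\sqrt{D/k}\,\|E\|_M$.

(c) Every $E$ satisfies $\|E_G\|_{b^*}\le\zeta^3\sqrt p\,\|E\|_M$.

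(d) Every $E$ with $\|E\|_M\le6\|E\|_{b^*}$ satisfies $\|E\|_{b^*}\le\Lambda^3\|E_\Omega\|_{b^*}/\sqrt p$.

## 3 Main Result

Sections 3.1–3.3 work on the event of Lemma 2.7.

### 3.1 The Invariant

Let $f$ be the objective of (1.1) with $\lambda=1/(\Lambda^2\sqrt D)$. Its minimizer need not be $M$, but keeping $f$ small will constrain the shape of the error. Call a pair $(X,\delta)$ *valid* if $E=X-M$ satisfies
$$\|E_\Omega\|_{b^*}\le\delta\qquad\text{and}\qquad f(X)\le f(M)+\delta/\sqrt s.$$
For such a pair put $\Delta=\Lambda^3\delta/\sqrt p$ and $\mathcal B=\|X\|_*-\langle UV^*,X\rangle$.

**Lemma 3.1.** A valid pair satisfies
$$\|E\|_{b^*}\le\Delta,\qquad\|E\|_M\le6\Delta,\qquad\mathcal B+\lambda\|E_\Omega\|_1\le5\Delta/\sqrt k.$$

*Proof.* The subgradient inequality for the nuclear norm gives $\mathcal B\ge\|E^\perp\|_*$. Since $\|UV^*\|_b\le k^{-1/2}$, Lemma 2.7(b) gives
$$\begin{aligned}
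f(X)-f(M)&\ge\mathcal B+\langle UV^*,E\rangle+\lambda\bigl(\|E_\Omega\|_1-2\|E_G\|_1\bigr)\\
&\ge\mathcal B-\frac{\|E\|_{b^*}}{\sqrt k}+\frac\lambda2\|E_\Omega\|_1-\frac{\|E\|_M}{2\sqrt k}.
\end{aligned}$$
Using $\|E\|_M\le\|E\|_{b^*}+\sqrt k\,\mathcal B$, we obtain
$$\mathcal B+\lambda\|E_\Omega\|_1\le\bigl(3\|E\|_{b^*}+2\delta/\sqrt p\bigr)/\sqrt k.$$
If $\|E\|_{b^*}\ge\delta/\sqrt p$, this shows $\|E\|_M\le6\|E\|_{b^*}$, and Lemma 2.7(d) applies. So $\|E\|_{b^*}\le\Delta$ in either case, and the other bounds follow. ∎

We now extract approximations to $P_V$ from $X$. Consider the scales $u=2^{-j}\Delta$ for $0\le j\le2\log_2n$. Let $\widehat P_u$ project onto the right singular vectors of $X$ whose singular values exceed $\zeta^2u\sqrt k$. Obtain $\widetilde P_u$ by zeroing the columns of $\widehat P_u$ of norm greater than $2/\sqrt k$. Then $\|\widetilde P_u\|\le1$, and we claim that
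$$\|\widetilde P_u-\widehat P_uP_V\|_F^2\le\frac{10\Delta}{\zeta^2uk},\qquad\|P_{U^\perp}X(I-\widehat P_u)\|_F^2\le10\zeta^2u\Delta.\tag{3.1}$$

To see this, write the decomposition of $X$ as $\sum_a\sigma_ax_ay_a^*$. Then $\mathcal B=\sum_a\sigma_a(1-x_a^*UV^*y_a)$, and
$$1-x_a^*UV^*y_a\ge\tfrac12\max\bigl\{\|P_{U^\perp}x_a\|_2^2,\ \|P_{V^\perp}y_a\|_2^2\bigr\}.$$
With $\sigma=\zeta^2u\sqrt k$, it follows that
$$\|\widehat P_u-\widehat P_uP_V\|_F^2\le2\mathcal B/\sigma,\qquad\|P_{U^\perp}X(I-\widehat P_u)\|_F^2\le2\sigma\mathcal B.$$
The columns of $\widehat P_uP_V$ have norm at most $1/\sqrt k$. Zeroing a column of $\widehat P_u$ of norm above $2/\sqrt k$ therefore does not increase its distance to that matrix. Lemma 3.1 now gives (3.1).

### 3.2 Masks

A *mask* is a matrix $z$ with entries in $[0,1]$, supported on $\Omega$. We write $z_i$ for its $i$th row. Consider four families of convex constraints.

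- **(T1)** Every row sum and column sum of $z$ is at most $2D$.
- **(T2)** For a vertex set $\mathcal S$ with $|\mathcal S|\le\Lambda D^{\ell-2}$, and every vertex set $\mathcal T$, the edges inside $\mathcal T$ that meet $\mathcal S$ have total weight at most $\Lambda^2|\mathcal T|$.
- **(T3)** For row and column sets $I,J$ of size at most $\Lambda D^{\ell-1}$,
$$\sum_{i,j}(z_{ij}-q)W_{ij}\le a_1:=\Lambda^4\bigl(1+\sqrt{D^\ell/n}\bigr)$$
for all $W$ supported on $I\times J$ such that $\|W\|_*$, $\sum_i\max_j|W_{ij}|$ and $\sum_j\max_i|W_{ij}|$ are at most $1$.
- **(T4)** For each scale $u$,
$$\sum_i\bigl(\|\widetilde P_u\operatorname{diag}(z_i)\|-\zeta\sqrt p\bigr)_+\le\zeta^2\sqrt p\,\Delta/u,$$
together with the analogous constraint for $X^*$ and $z^*$.

**Lemma 3.2.** With high probability, the indicator $\mathbf 1_G$ satisfies (T1)–(T4) for every choice of sets and every valid pair.

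*Proof.* (T1) is Lemma 2.7(a), and (T2) and (T3) are checked in Appendix A. We deduce (T4) from Lemma 2.7(c). Write $\widetilde P=\widetilde P_u$.

Suppose that $t\ge1$ rows of $z=\mathbf 1_G$ have $\|\widetilde P\operatorname{diag}(z_i)\|\ge v$, where $v\ge\zeta\sqrt p$. Choose $A$ with $t$ nonzero rows, each of norm at most $1$, so that these rows of $F=(A\widetilde P)_G$ have norm exactly $v$. Let $\Theta$ be the diagonal matrix of column norms of $F/v$. Then $\|\Theta\|_F^2=t$ and $\|F(I+\Theta)^{-1}\|_b\le v$. Hence
$$tv^2=\bigl\langle F(I+\Theta)^{-1},\,(A\widetilde P(I+\Theta))_G\bigr\rangle\le v\zeta^3\sqrt p\,\bigl(\|A\widetilde P\|_M+\|A\widetilde P\Theta\|_M\bigr).$$
Put $\omega=10\Delta/(\zeta^2u)$. By (3.1),
$$\|A\widetilde P\|_M\le t+\sqrt k\,\|A\|_F\|\widetilde P-\widehat P_uP_V\|_F\le t+\sqrt{t\omega}.$$
Also $\|A\widetilde P\Theta\|_{c^*}\le\|A\widetilde P\|_F\|\Theta\|_F\le t$, and $\|A\widetilde P\Theta\|_*\le\|A\|_F\|\widetilde P\Theta\|_F\le2t/\sqrt k$. Therefore
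$$v\le\zeta^3\sqrt p\,\bigl(4+\sqrt{\omega/t}\bigr).$$
Since $v\ge8\zeta^3\sqrt p$, this forces $t\le4\zeta^6p\,\omega/v^2$. Integrating over $v\ge\zeta\sqrt p$ bounds the sum in (T4) by $40\zeta^3\sqrt p\,\Delta/u$. The argument for columns is symmetric. ∎

We cannot check (T2) and (T3) for all sets, but polynomially many suffice. For a mask $z$, let $Z=\{(i,j):z_{ij}\ge10^{-3}\}$. We say that $z$ *passes* if the following hold with their right-hand sides doubled:

- (T1) and (T4);
- for each edge of $Z$, (T2) with $\mathcal S$ the ball in $Z$ of radius $\ell-2$ about its endpoints;
- for each edge of $Z$, (T3) with $I,J$ the two sides of the ball of radius $\ell-1$.

Once the doubled (T1) holds, a ball of radius $j\le\ell-1$ has at most $CD^j$ vertices, so these sets have the permitted sizes. Each check takes polynomial time. Indeed, (T2) is a weighted densest subgraph computation and (T3) is a semidefinite program.

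Put $d_0=\Lambda^{16}D/s$.

**Lemma 3.3.** Suppose $z$ passes and $H\subseteq Z$ has degree $d\le d_0$. Then every matrix $N$ satisfies
$$\|N_H\|_1\le\zeta^3\sqrt{pd}\,\bigl(\|N\|_{b^*}+\sqrt k\,\|N\|_*\bigr).$$

*Proof.* We first count closed walks of length $2\ell$ in $H$ that begin with a given step $i\to j$. The remainder is a walk of $2\ell-1$ steps from $j$ to $i$.

Every step of the remainder except the middle one meets the ball of radius $\ell-2$ about $\{i,j\}$. By (T2), each subgraph formed by such edges has average degree at most $C\Lambda^2$. Repeatedly removing a vertex of least degree orients these edges with out-degree at most $a_0=C\Lambda^2$.

The middle step lies inside the ball of radius $\ell-1$ in $H$, which has at most $Cd^{\ell-1}$ vertices. For row and column subsets $I',J'$ of this ball, apply (T3) to $W=\mathbf 1_{I'\times J'}/\max\{|I'|,|J'|\}$. This gives
$$|H\cap(I'\times J')|\le C(qd^{\ell-1}+a_1)(|I'|+|J'|).$$
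So the possible middle edges have a separate orientation with out-degree at most $a=C(a_0+a_1+qd^{\ell-1})$. By (2.1) and $\kappa/s^{\ell-1}=p\le1$,
$$a_1\le2\kappa\Lambda^{4-K},\qquad qd_0^{\ell-1}\le\frac{\Lambda^{16\ell}D^\ell}{ns^{\ell-1}}\le\kappa\Lambda^{16\ell-K}.$$
Thus $a\le C\kappa\Lambda^{16\ell-K}$.

Now fix, for each of the $2\ell-1$ steps, whether it follows or opposes its orientation. At least $\ell$ steps are of the same kind. Enumerate the walk from the end from which these steps follow their orientations. Each of $\ell$ such steps has at most $a_0$ choices, or $a$ if it is the middle step. Each other step has at most $d$ choices. Including the first step $i\to j$, the number of closed walks of length $2\ell$ at any vertex is at most
$$2^{2\ell-1}a\,a_0^{\ell-1}d^\ell\le C\kappa\Lambda^{18\ell-K}d^\ell\le\zeta^{6\ell}\kappa d^\ell.$$

Let $W=\operatorname{sign}(N_H)$. Write $W=W_1+W_2$, where $W_1$ contains the singular values above $\zeta^3\sqrt{sd}$. For each row $i$,
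$$\|e_i^*W_1\|_2^2\le\frac{((WW^*)^\ell)_{ii}}{(\zeta^6sd)^{\ell-1}}\le\zeta^6pd,$$
and the same bound holds for columns. Hence $\|W_1\|_b\le\zeta^3\sqrt{pd}$, while $\|W_2\|\le\zeta^3\sqrt{pdk}$. The lemma follows from $\|N_H\|_1=\langle W,N\rangle$. ∎

We can now show that a passing mask hides little of the error.

**Lemma 3.4.** If $(X,\delta)$ is valid and $z$ passes, then $\|z\circ E\|_{b^*}\le\delta/400$.

*Proof.* It suffices to show that every $H\subseteq Z$ of degree $d$ satisfies
$$\|E_H\|_1\le C\Lambda\zeta\sqrt{pd}\,\Delta.\tag{3.2}$$
Claim 2.5(b) then gives $\|E_Z\|_{b^*}\le C\Lambda^2\zeta\sqrt p\,\Delta=C\delta/\Lambda$. The entries outside $Z$ contribute at most $10^{-3}\delta$.

If $d>d_0$, Lemma 3.1 gives $\|E_H\|_1\le5\Lambda^2\sqrt{D/k}\,\Delta\le5\zeta\sqrt{pd}\,\Delta$, which proves (3.2).

Suppose then that $d\le d_0$, and write $E=R+S+N$ as in Claim 2.6. Lemma 3.3 gives $\|N_H\|_1\le7\zeta^3\sqrt{pd}\,\Delta$. By symmetry it remains to treat $R$. We will use the following consequence of Lemma 2.7(a):
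$$A=AP_V\quad\Longrightarrow\quad\|A_H\|_1\le2\sqrt{pd}\,\|A\|_{r^*}.\tag{3.3}$$

By (3.3), rows of $R$ with norm at most $\Delta/n^2$ are negligible. Fix a scale $u$ and consider the rows with norm in $(u/2,u]$. There are at most $2\Delta/u$ of them. By (T4), at most $2\zeta\Delta/u$ rows have $\|\widetilde P_u\operatorname{diag}(z_i)\|>2\zeta\sqrt p$. By (3.3), such rows at this scale contribute at most $4\zeta\sqrt{pd}\,\Delta$. Let $\Pi$ be the coordinate projection onto the remaining rows at this scale.

Since $P_{U^\perp}X=P_{U^\perp}(R+N)$, we have $R=P_{U^\perp}X+N'$, where $N'=P_UR-P_{U^\perp}N$. By (2.3) and Claim 2.6, $\|N'\|_*\le7\Delta/\sqrt k$. Using $R=RP_V$, we decompose
$$\Pi R=\Pi R\widetilde P_u+F+N_u,$$
where
$$F=\Pi P_{U^\perp}X(I-\widehat P_u)P_V,\qquad N_u=\Pi R(\widehat P_uP_V-\widetilde P_u)+\Pi N'(I-\widehat P_u)P_V.$$
We bound the three terms on $H$ in turn.

- By the choice of $\Pi$, we have $\|z\circ(\Pi R\widetilde P_u)\|_{r^*}\le2\zeta\sqrt p\,\Delta$. Since $z\ge10^{-3}$ on $H$, the first term contributes at most $C\zeta\sqrt{pd}\,\Delta$.
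- By (3.1), $\|F\|_{r^*}\le\sqrt{2\Delta/u}\,\|F\|_F\le5\zeta\Delta$. By (3.3), $F$ contributes at most $10\zeta\sqrt{pd}\,\Delta$.
- The decomposition gives $\|N_u\|_{r^*}\le3\Delta$. Since $\|\Pi R\|_F^2\le u\Delta$, (3.1) also gives $\|N_u\|_*\le C\Delta/(\zeta\sqrt k)$. By Lemma 3.3, $N_u$ contributes at most $C\zeta^2\sqrt{pd}\,\Delta$.

Summing over the $O(\Lambda)$ scales proves (3.2). ∎

### 3.3 Recovery

**Theorem 3.5.** Fix an integer $\ell\ge2$ and $\beta>0$, and let $n$ be sufficiently large. Suppose $\nu\ge\sqrt n$ and
$$n^2\ge m\ge n^{1+1/\ell}\nu^{1-1/\ell}\bigl(1+\rho\,\nu^{1-1/\ell}\bigr)\log^{60\ell}n.$$
There is an algorithm that, with probability at least $1-n^{-\beta}$ over $(\Omega,G)$, solves Problem 2.1 for every choice of corrupted values and every $\xi>0$. Its running time is polynomial in $n$, the input length and $\log(2+\Gamma/\xi)$.

In particular, an integer matrix is recovered exactly by rounding.

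*Proof.* The pair $(0,n^2\Gamma)$ is valid. By Lemma 3.1, it suffices to turn a valid pair $(X,\delta)$ into a valid pair $(X',\delta/2)$ in polynomial time. Put $\eta=1/400$.

*Step 1: find a mask.* Let $\bar E$ be $(X-Y)_\Omega$ with its entries clipped to $[-\delta,\delta]$. On $\Omega\setminus G$ it equals $E$. The function
$$\varphi(z)=\|(1-z)\circ\bar E\|_{b^*}$$
is convex, and $\varphi(\mathbf 1_G)=\|E_{\Omega\setminus G}\|_{b^*}\le\delta$.

Run projected subgradient descent over masks. At an iterate that does not pass, use a subgradient of a failed constraint. At one that passes, use a subgradient of $\varphi$. Divide each constraint by its right-hand side, and $\varphi$ by $\delta$. All these functions are then $n^C$-Lipschitz.

By Lemma 3.2, the function used at any step exceeds its value at $\mathbf 1_G$ by at least $\eta/2$, unless the iterate passes and has $\varphi(z)\le\varphi(\mathbf 1_G)+\eta\delta/2$. Outside that case, a step of a fixed inverse-polynomial length decreases $\|z-\mathbf 1_G\|_F^2$ by an inverse-polynomial amount. This squared distance starts at most $n^2$. So after polynomially many steps, the best passing iterate satisfies
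$$\varphi(z)\le\varphi(\mathbf 1_G)+\eta\delta.$$
The slack allows all checks and evaluations to be made to inverse-polynomial accuracy.

*Step 2: estimate the error.* Put $\widetilde E=(1-z)\circ\bar E$ and $x=\varphi(\mathbf 1_G)$. Then $\|\widetilde E\|_{b^*}\le x+\eta\delta$. Lemma 3.4 gives $\|\widetilde E_{\Omega\setminus G}\|_{b^*}\ge(x-\eta\delta)_+$. By Claim 2.5(a),
$$\|\widetilde E_G\|_{b^*}^2\le(x+\eta\delta)^2-(x-\eta\delta)_+^2\le4\eta\delta^2.$$
Lemmas 2.7(c) and 3.1 give $\|E_G\|_{b^*}\le\eta\delta$. Since $\widetilde E-E_\Omega=\widetilde E_G-E_G-(z\circ E)_{\Omega\setminus G}$, we conclude that
$$\|\widetilde E-E_\Omega\|_{b^*}\le(2\sqrt\eta+2\eta)\delta<\delta/8.$$

*Step 3: restore the invariant.* Minimize $f(X')$, to additive error $\delta/(2\sqrt s)$, subject to
$$\|(X'-X)_\Omega+\widetilde E\|_{b^*}\le\delta/4.$$
By Step 2, $M$ is feasible with slack $\delta/8$. Thus $f(X')\le f(M)+\delta/(2\sqrt s)$ and $\|(X'-M)_\Omega\|_{b^*}\le3\delta/8$. The pair $(X',\delta/2)$ is valid. ∎

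### 3.4 Lower Bounds

A statistic $g(\Omega,Y)$ has *degree at most $t$* if, for each $\Omega$, it is a sum of functions that each depend on at most $t$ observed values. This includes all polynomials of degree $t$ whose coefficients depend arbitrarily on $\Omega$.

We call Problem 2.1 *hard for degree $t$* if there are two distributions on its instances, $\mathbb Q$ with $M=0$ and $\mathbb P$ with $M$ a nonzero integer matrix, such that
$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le o(1)\Bigl(\sqrt{\operatorname{Var}_{\mathbb P}g}+\sqrt{\operatorname{Var}_{\mathbb Q}g}\Bigr)\tag{3.4}$$
uniformly over statistics of degree at most $t$. Any recovery algorithm with $\xi=1/3$ would distinguish these distributions.

**Lemma 3.6.** Let $B$ be a nonzero $n_0\times n_0$ integer matrix with leverage scores at most $\nu/n$ on both sides. Let $\mathcal A$ be its set of nonzero values, and fix $c_0>0$. Suppose that, with probability $1-o(1)$, a $p$-random subset of its support has no subgraph with $v\le2t$ vertices and more than $c_0v$ edges. If
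$$\frac{n_0^2}{n}\Bigl(t^2\max\{1,|\mathcal A|p/\rho\}\Bigr)^{c_0}\to0,$$
then Problem 2.1 is hard for degree $t$.

*Proof.* Under $\mathbb Q$, each corrupted entry receives an independent uniform value from $\mathcal A$. Under $\mathbb P$, form $M$ by placing $B$ on uniformly random rows and columns. Corrupt the zero entries of $M$ as under $\mathbb Q$, and leave its nonzero entries unchanged. Let $\mathcal G$ be the event that $\Omega\cap\operatorname{supp}M$ has the stated sparsity property.

The law of $\Omega$ is the same under both distributions. Given $\Omega$, the density of $\mathbb P$ restricted to $\mathcal G$, relative to $\mathbb Q$, is
$$L=\mathbb E_M\Bigl[\mathbf 1_{\mathcal G}\prod_{e\in\Omega\cap\operatorname{supp}M}(1+\psi_e)\Bigr],\qquad\psi_e=\frac{|\mathcal A|}{\rho}\mathbf 1\{Y_e=M_e\}-1.$$
Under $\mathbb Q$, each $\psi_e$ is centered with second moment at most $|\mathcal A|/\rho$. Expanding the product gives the orthogonal decomposition $L=\sum_{F\subseteq\Omega}L_F$, and a statistic of degree $t$ is orthogonal to every $L_F$ with $|F|>t$.

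Suppose $F$ has at most $t$ edges and covers $v$ vertices. Then $L_F=0$ if $|F|>c_0v$. Otherwise,
$$\mathbb E_{\mathbb Q}[L_F^2\mid\Omega]\le(n_0/n)^{2v}(|\mathcal A|/\rho)^{|F|}.$$
There are at most $(2n)^vv^{2c_0v}$ such graphs on $v$ vertices, and each lies in $\Omega$ with probability $p^{|F|}$. Hence
$$\mathbb E\sum_{1\le|F|\le t}L_F^2\le\sum_{v\ge2}\Bigl[\frac{2n_0^2}{n}\bigl(4t^2\max\{1,|\mathcal A|p/\rho\}\bigr)^{c_0}\Bigr]^v=o(1).$$
Also $\mathbb E(1-L_\emptyset)^2\le\mathbb P(\mathcal G^c)=o(1)$.

We may assume $\mathbb E_{\mathbb Q}g=0$. Cauchy–Schwarz then gives $|\mathbb E_{\mathbb P}[g\mathbf 1_{\mathcal G}]|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}g}$. Finally,
$$\bigl|\mathbb E_{\mathbb P}[g\mathbf 1_{\mathcal G}]-\mathbb P(\mathcal G)\,\mathbb E_{\mathbb P}g\bigr|\le\sqrt{\mathbb P(\mathcal G^c)\operatorname{Var}_{\mathbb P}g},$$
which proves (3.4). ∎

**Theorem 3.7.** Fix $0<\gamma<1/2$, $0<a<1$ and $\epsilon>0$. If $\nu=n^{1-\gamma}$, $\rho\ge\nu^{-a}$ and $m\le n^{2-a-\epsilon}\nu^a$, then Problem 2.1 is hard for degree $n^{\epsilon'}$, for some constant $\epsilon'>0$.

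*Proof.* Here $k=n^\gamma$ and $p\le k^{-\alpha}$, where $\alpha=a+\epsilon/\gamma$. Choose $c_0$ with $1/\alpha<c_0<1/a$. Let $B$ be the all-ones matrix of order $n_0=\lceil k\rceil$, and let $t=n^{\epsilon'}$ with $\epsilon'$ small.

Since $\alpha c_0>1$, the probability that the sampled block has a forbidden subgraph is at most
$$\sum_{v\ge2}\bigl[2n_0(4t^2p)^{c_0}\bigr]^v=o(1).$$
Both $k^2/n$ and
$$(k^2/n)(p/\rho)^{c_0}\le k^{1-\alpha c_0}\nu^{ac_0-1}$$
are polynomially small. So Lemma 3.6 applies. ∎

Taking $a=1-1/\ell$ matches Theorem 3.5.

**Corollary 3.8.** Fix $0<\gamma<1/2$ and an integer $\ell\ge2$. Put
$$\nu=n^{1-\gamma},\qquad\rho=\nu^{-1+1/\ell},\qquad m_*=n^{1+1/\ell}\nu^{1-1/\ell}.$$
Problem 2.1 is solvable in polynomial time, with high probability, when $m\ge2m_*\log^{60\ell}n$. For every fixed $\epsilon>0$, it is hard for degree $n^{\Omega(1)}$ when $m\le m_*n^{-\epsilon}$.

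When $p=1$ and $\rho=n^{-\epsilon}$, the all-ones block is easy to detect. It contains complete bipartite graphs of size $O(1/\epsilon)$ that are absent from the noise. We replace it by a low-rank matrix whose support has no small dense subgraph.

**Theorem 3.9.** For every $0<\gamma<1/2$ there is an $\epsilon>0$ such that Problem 2.1 with $p=1$, $\nu=n^{1-\gamma}$ and $\rho\ge n^{-\epsilon}$ is hard for degree $n^\epsilon$.

*Proof.* Choose $\gamma'\in(\gamma,1/2)$ and an integer $K_0\ge2$ with $\gamma'(1-1/K_0)>\gamma$. With $c$ from Theorem 2.4, fix a multiple $w$ of $4$ so large that
$$\eta:=(1-c/4)^{w/2}\le(w+1)^{-10K_0}.$$
Put $r_0=(w+1)^h$ and $n_0=r_0^{K_0}$, where $h$ is the largest integer with $n_0\le n^{\gamma'}$. Then $\eta^{h/2}\le n_0^{-5}$. Draw independent uniform subsets $x_i^g,y_j^g$ of $[w]$, for $i,j\le n_0$ and $g\le h$, and define
$$B_{ij}=\prod_{g=1}^h\bigl(|x_i^g\cap y_j^g|-w/4\bigr).$$
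This matrix takes at most $(h+1)^{w+1}=\operatorname{polylog}n$ values. Its diagonal entries are independent, and each is nonzero with probability at least $2^{-h}$. So $B\ne0$ with probability $1-o(1)$.

*Leverage scores.* Encode $x_i^g$ by a sign vector $\chi_i^g\in\{\pm1\}^w$. The column space of $B$ lies in that of the matrix $\Phi$ with rows $\bigotimes_g(1,\chi_i^g)$. These rows are independent and isotropic, with squared norm $r_0$. By Theorem 2.2, $\Phi^*\Phi\succeq(n_0/2)I$ with probability $1-o(1)$. The leverage scores are then at most $2r_0/n_0\le n^{-\gamma}$. The same holds for the row space.

*Small subgraphs.* Put $d=2^w$. Call a set of $d$ columns *narrow at $g$* if its sets $y_j^g$ take at most $\eta2^w$ distinct values. This has probability at most $2^d\eta^d$. The probability that some $d$ columns are narrow at $h/2$ or more indices is therefore at most
$$n_0^d\,2^h(2^d\eta^d)^{h/2}\le n_0^{-3d}.$$
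Condition on columns for which this does not happen. At an index where $d$ columns are not narrow, Theorem 2.4 shows that a random $x$ makes all $d$ corresponding factors nonzero with probability at most $\eta$. Hence a random row is nonzero on any given $d$ columns with probability at most $n_0^{-5}$.

Now let $v\le n_0^{1/d}$. The probability that some $v$ rows each have at least $d$ nonzero entries within a common set of $v$ columns is at most
$$n_0^{2v}(v^dn_0^{-5})^v\le n_0^{-2v}.$$
The same bound holds with rows and columns exchanged. A subgraph of minimum degree at least $d$ on at most $n_0^{1/d}$ vertices would contain one of these two configurations. So, with probability $1-o(1)$, every subgraph of the support on $v\le n_0^{1/d}$ vertices has at most $dv$ edges.

Fix a $B$ with all these properties. Since $n_0^2/n\le n^{2\gamma'-1}$, Lemma 3.6 applies with $c_0=d$ and $t=n^\epsilon$, for sufficiently small $\epsilon$. ∎

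## 4 Discussion

The improvement in Theorem 3.5 cannot be obtained by a better analysis of (1.1).

**Observation 4.1.** Let $M$ be block diagonal with $r=n/k$ all-ones blocks of order $k$. It is positive semidefinite, with $\mu_0=1$ and $\nu=r$. Suppose each corrupted entry is increased by $1$, and $n\nu\le m<\rho\nu^2n/8$. With probability $1-o(1)$, there is no $\lambda\ge0$ for which $M$ minimizes (1.1).

*Proof.* The hypotheses say that $s\ge1$ and $D>8s^2$. With probability $1-o(1)$, we have $\|M_\Omega\|_1\le2sn$ and $|G|\ge nD/2$. Let $f$ be the objective of (1.1). Then
$$f(0)-f(M)\le-n+2\lambda sn,\qquad f(M+\mathbf 1_G)-f(M)\le\sqrt{n|G|}-\lambda|G|.$$
The first bound is negative for $\lambda<1/(2s)$, and the second for $\lambda>\sqrt{2/D}$. These ranges cover every $\lambda$. ∎

In this example $\rho\nu^2n=\rho\mu_1^2nr$, so the cost paid by the convex program is exactly the joint incoherence term.

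**Remark 4.2.** The hard matrices of Section 3.4 have large $\mu_0$, but this is inessential. Place the construction in one $n/2\times n/2$ diagonal block, and a fixed matrix as in Observation 4.1 in the other. This gives indistinguishable pairs with $\mu_0=O(1)$ and $r=\Theta(\nu)$.

Our results leave two gaps. For $\rho=\nu^{-a}$ with $1/(1-a)$ not an integer, Theorems 3.5 and 3.7 give different exponents. For fully observed matrices, Theorem 3.9 shows that a polynomially small corruption rate can be hard, but it does not locate the threshold. Both questions appear to depend on which small subgraphs the support of a low-rank matrix must contain. We have not optimized the logarithmic factors, and the algorithm is not intended to be practical.

## A Analysis of the Random Sample

We prove Lemma 2.7 and complete the proof of Lemma 3.2. Let $\mathcal E=\{E:\|E\|_M\le1\}$. Applying (2.2) to a signing of a graph $H$ of degree $d$ gives
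$$\|E_H\|_1\le3d/\sqrt k\qquad(E\in\mathcal E).\tag{A.1}$$
In particular, every entry of such an $E$ has magnitude at most $3/\sqrt k$.

### A.1 Sketching a graph

Fix a graph $H$ with $h$ edges and degree at most $d$, and a 1-Lipschitz function $\phi$ with $\phi(0)=0$. Write $\phi_H(E)=\sum_{e\in H}\phi(E_e)$. If $H_\theta$ keeps each edge independently with probability $\theta$, then
$$\mathbb E\sup_{E\in\mathcal E}|\phi_{H_\theta}(E)-\theta\phi_H(E)|\le C\Lambda\sqrt{(1+\theta d)/k}.\tag{A.2}$$

Indeed, by Theorem 2.3 and (2.2), it suffices to bound the expectations of $\|WP_V\|_r$, $\|P_UW\|_c$ and $\|W\|/\sqrt k$ for a random signing $W$ of $H_\theta$. Each row of $WP_V$ is a sum of independent centered vectors of norm at most $k^{-1/2}$, with total variance at most $\theta d/k$. The columns of $P_UW$ behave in the same way. The matrix $W$ has variance parameter at most $\theta d$. Theorem 2.2 gives all three bounds.

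Suppose $\theta h\ge\Lambda$. By Markov's and Chebyshev's inequalities, $H$ has a subgraph $H^\circ$ such that
$$0.9\,\theta h\le|H^\circ|\le2\theta h,\qquad\sup_{E\in\mathcal E}|\theta^{-1}\phi_{H^\circ}(E)-\phi_H(E)|\le\frac{C\Lambda}{\theta}\sqrt{\frac{1+\theta d}{k}}.\tag{A.3}$$
We call $H^\circ$ a *sketch* of $H$. For given $h$ and $\theta$, there are at most $e^{5\theta h\Lambda}$ possible sketches.

### A.2 Proof of Lemma 2.7

**Part (a).** The degree bounds follow from Chernoff's inequality. For each row $i$, Theorem 2.2 and $pk\ge\Lambda^{60}$ give $V^*\operatorname{diag}((\mathbf 1_\Omega)_i)V\preceq2pI$ with high probability. The argument for columns is symmetric.

**Part (b).** Condition on $\Omega$, and apply (A.2) with $H=\Omega$, $\theta=\rho$ and $\phi(x)=|x|$. In Theorem 2.3 we may take $B=3/\sqrt k$ and $\sigma^2=\rho$. Since $pn\ge k$, we have $\rho\le D/k$. Thus, with high probability,
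$$\bigl|\,\|E_G\|_1-\rho\|E_\Omega\|_1\bigr|\le C\Lambda\sqrt{D/k}\qquad\text{for all }E\in\mathcal E.$$
This proves (b), because $\rho\le1/4$.

**Part (c).** Suppose the bound fails for some $E$ with $\|E\|_M=1$. Claim 2.5(c) gives $H\subseteq G$, with $h$ edges and degree $d$, such that $|E_e|\ge\tau$ on $H$ and
$$h\tau\ge c\zeta^3\sqrt{pd}/\Lambda^2.\tag{A.4}$$
Since $\tau\le3/\sqrt k$ and $s\ge\Lambda^{60}$, we have $h\ge\Lambda^3$. Take $\phi(x)=\min\{|x|,\tau\}$ and $\theta=1/(10\Lambda)$. The error in (A.3) is at most $C\Lambda^2\sqrt{d/k}=o(h\tau)$.

For each possible sketch and each $\tau$, fix in advance a matrix $E'\in\mathcal E$ with $|E'_e|\ge\tau$ on the sketch, whenever one exists. For the sketch of $H$, such a matrix exists because $E$ qualifies. By (A.3), $\phi_H(E')\ge3h\tau/4$. So $|E'_e|\ge\tau/2$ on at least $h/2$ edges of $H$.

Fix also a decomposition $E'=A+B$ with $\|A\|_{r^*}+\|B\|_{c^*}\le1$. Discard the rows of $A$ and the columns of $B$ whose norms exceed $4d/h$. These lines contain at most $h/4$ edges of $H$. Let $\mathcal K$ be the set of all remaining positions where $|E'_e|\ge\tau/2$. Then $|\mathcal K\cap G|\ge h/4$.

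At each position of $\mathcal K$, either $A$ or $B$ has magnitude at least $\tau/4$. Hence $|\mathcal K|\le64d/(h\tau^2)$, and (A.4) gives
$$q|\mathcal K|\le C\rho\Lambda^4\zeta^{-6}h=o(h).$$
The set $\mathcal K$ is determined by the sketch and $(d,h,\tau)$. For each fixed choice, the probability that $|\mathcal K\cap G|\ge h/4$ is at most $(4eq|\mathcal K|/h)^{h/4}\le e^{-h}$. There are at most $e^{h/2}$ sketches for each of at most $n^4$ parameter triples. A union bound proves (c).

**Part (d).** Normalize $\|E\|_M=1$, so that $\|E\|_{b^*}\ge1/6$. Claim 2.5(c) gives $H$, with $h$ edges and degree $d$, such that $|E_e|\ge\tau$ on $H$ and $h\tau\ge c\sqrt d/\Lambda^2$. By (A.1), $d\ge ck/\Lambda^4$. In particular, $ph\ge pd\ge\Lambda^3$.

Fix such a triple $(d,h,\tau)$. Take $\phi(x)=\min\{|x|,\tau\}$ and $\theta=c_1p/\Lambda$, where $c_1$ is a small constant. The error in (A.3) is at most $C\Lambda^{3/2}\sqrt{d/s}=o(h\tau)$. Assign a sketch to every graph with $h$ edges and degree $d$, and choose one representative graph $H'$ for each sketch that occurs. There are at most $e^{5c_1ph}$ representatives.

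Each fixed $H'$ has the following two properties with probability at least $1-Ce^{-cph}$, where $c$ does not depend on $c_1$.

First,
$$\sup_{E\in\mathcal E}|\phi_{H'\cap\Omega}(E)-p\phi_{H'}(E)|\le ph\tau/4.$$
This follows from (A.2) and Theorem 2.3, with $B=\tau$, $\sigma^2=ph\tau^2$, and $x$ a small multiple of $ph$.

Second, deleting at most $ph/4$ edges from $H'\cap\Omega$ leaves a graph of degree at most $4pd$. To see this, let $d_i$ be the row degrees of $H'\cap\Omega$. They are independent, and
$$\mathbb Ee^{(d_i-3pd)_+}\le1+e^{-pd}\le1+1/n.$$
So $\sum_i(d_i-3pd)_+\le ph/8$ except with probability $e^{1-ph/8}$. The same holds for columns. Deleting the edges in excess of $\lceil3pd\rceil$ at each vertex gives the claim.

For small $c_1$, a union bound makes both properties hold for all representatives and all triples, with high probability. The representative of $H$ shares its sketch, so $\phi_{H'}(E)\ge(1-o(1))h\tau$. We obtain a graph $H''\subseteq\Omega$ of degree at most $4pd$ with $\|E_{H''}\|_1\ge ph\tau/3$. By Claim 2.5(b),
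$$\|E_\Omega\|_{b^*}\ge\frac{ph\tau}{6\sqrt{pd}}\ge\frac{c\sqrt p}{\Lambda^2}.$$
Since $\|E\|_{b^*}\le1$, this proves (d). ∎

### A.3 The constraints (T2) and (T3)

The set $G$ contains each position independently with probability $q$. By Chernoff's inequality and a union bound, with high probability,
$$|G\cap(I\times J)|\le C\bigl(q|I||J|+(|I|+|J|)\Lambda\bigr)\qquad\text{for all }I,J.$$
The edges counted in (T2) lie in two rectangles, each with one side in $\mathcal S\cap\mathcal T$ and the other in $\mathcal T$. Their number is at most $C(q|\mathcal S|+\Lambda)|\mathcal T|$. Since $q|\mathcal S|\le\Lambda D^{\ell-1}/n\le\Lambda$, this proves (T2).

For (T3), fix an integer $w\ge1$ and sets $I',J'$ of size at most $w$. Consider the supremum of $\sum(\mathbf 1_G-q)_{ij}W_{ij}$ over $W$ supported on $I'\times J'$ with $\|W\|_*\le1$ and $\|W\|_\infty\le1/w$. By Theorem 2.2, its expectation is at most $C\Lambda(1+\sqrt{qw})$. Apply Theorem 2.3 with $B=1/w$, $\sigma^2=q$ and $x=Cw\Lambda$. A union bound over the at most $(n+1)^{2w}$ pairs of sets shows that, with high probability, all these suprema are at most $C\Lambda(1+\sqrt{qw})$.

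Now let $W$ be as in (T3). Sort its rows by their largest entry in absolute value. The $j$th row then has entries at most $1/j$. Sort the columns in the same way, and split both orders into dyadic ranges. This divides $W$ into $O(\Lambda^2)$ blocks. Each block has nuclear norm at most $1$, sides at most $w$, and entries at most $1/w$, for some $w\le\Lambda D^{\ell-1}$. Summing over the blocks gives
$$\sum_{i,j}(\mathbf 1_G-q)_{ij}W_{ij}\le C\Lambda^3\bigl(1+\sqrt{\Lambda D^\ell/n}\bigr)\le a_1,$$
which is (T3). ∎
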